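# Learning Higher-Order Markov Random Fields under Sign Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov random field with $n$ binary variables and degree $k$ can be learned by exhaustive search in time $n^{O(k)}$, and noisy parities suggest that this is unavoidable in general. Does it help if all interactions have the same sign? We show that the answer depends on the sign. Attractive (log-supermodular) fields of any order, with conditional probabilities at least $\delta$, can be learned in time $\delta^{-O(k^2)}\gamma^{-2}n^2\log n$. Our algorithm finds every edge of strength at least $\gamma$, reports no false edge, and needs no lower bound on the remaining edges. Repulsive (log-submodular) fields have statistical query complexity $n^{\Omega(k)}$, even when $\delta$ is an absolute constant.

## 1 Introduction

A Markov random field (MRF) describes a joint distribution through local interactions. Pairwise fields of bounded degree can be learned in nearly quadratic time. Once interactions involve many variables, the known general algorithms take time $n$ raised to a power proportional to the order of the interactions.

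Higher-order interactions often have a known sign. In image segmentation, labeling one pixel of a patch as foreground makes the others more likely to be foreground. In a model of diverse recommendations, including one item makes similar items less likely. The strength of either effect depends on the rest of the configuration, but its direction does not. We call the first kind of model *attractive* and the second *repulsive*. Both are standard modeling tools (Djolonga & Krause, 2014).

The usual obstacle to fast learning is a parity, in which the effect of one variable changes direction with the context. A sign constraint excludes parities, since it makes each variable's conditional probability a monotone function of its neighbors. Monotone functions of few variables are easy to learn under the uniform distribution. Bresler, Koehler and Moitra (2019) drew this analogy for restricted Boltzmann machines and asked which other constraints make learning easy. We study the question for all MRFs with increasing conditionals, and for all MRFs with decreasing ones.

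Monotonicity alone does not answer it, because the neighbors of a variable are dependent. That dependence can make distant variables look more relevant than true neighbors, and it can also cancel the effect of a neighbor entirely. We prove that attraction limits the first problem and rules out the second, whereas repulsion permits complete cancellation.

We contribute:

- an algorithm, `PinRelease`, that learns attractive MRFs of any order in nearly quadratic time, with optimal sample dependence on the dimension and the edge strength;
- a fixed-polynomial-time algorithm for learning the distribution itself, with no assumption on edge strengths; and
- a statistical query lower bound showing that exhaustive search is optimal for repulsive MRFs, up to the constant in the exponent.

Section 2 defines the problem and reviews earlier work. Sections 3 and 4 give the algorithm and its guarantee. Section 5 states the lower bounds, and Section 6 discusses what remains open. Complete proofs are in the appendices.

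## 2 Background

Let $\mu$ be a strictly positive distribution on $\{0,1\}^n$, $n\ge2$, and let $X\sim\mu$. For a function $\psi$ on the cube, $\partial_v\psi(x)$ is its value with $x_v=1$ minus its value with $x_v=0$. Write
$$f_u(x)=\mu(X_u=1\mid X_{-u}=x_{-u}).$$

**Definition 1.** The *influence* of $v$ on $u$ is $I(u,v)=\max_x|\partial_v f_u(x)|$. The *neighbors* of $u$ are $N(u)=\{v:I(u,v)>0\}$. The *degree* of $\mu$ is $\max_u|N(u)|$.

Since $\operatorname{logit}f_u=\partial_u\ln\mu$, the neighbor relation is symmetric. It defines the Markov graph of $\mu$. A field of degree $k$ may have interactions of any order up to $k+1$.

### 2.1 Structure Learning

We are given independent samples from $\mu$ and a resolution $\gamma$. The task is to find, for every $u$, a set $A_u$ such that
$$\{v:I(u,v)\ge\gamma\}\subseteq A_u\subseteq N(u). \tag{1}$$
If all nonzero influences are at least $\gamma$, this is exact recovery of the graph.

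### 2.2 Attractive and Repulsive Fields

**Definition 2.** The distribution $\mu$ is *log-supermodular* if $\partial_u\partial_v\ln\mu\ge0$ everywhere, for all $u\ne v$. It is *attractive* if it becomes log-supermodular after exchanging the labels 0 and 1 of some variables. It is *repulsive* if $\partial_u\partial_v\ln\mu\le0$ everywhere, for all $u\ne v$.

Log-supermodularity is also called total positivity (MTP$_2$), and it says that every $f_u$ is nondecreasing. Repulsion says that every $f_u$ is nonincreasing.

A *pinning* is an event that fixes the values of some variables. For a target $u$ and a pinning $E$ that does not involve $u$, let
$$m(E)=\mu(X_u=1\mid E),\qquad C(j\mid E)=\operatorname{Cov}(X_u,X_j\mid E).$$
Their empirical versions are $\widehat m$ and $\widehat C$.

### 2.3 Previous Work

Searching over neighborhoods takes time $n^{O(k)}$ (Bresler, Mossel & Sly, 2008). Bresler (2015) obtained nearly quadratic time for pairwise models. Hamilton et al. (2017) and Klivans and Meka (2017) handle interactions of order $t$ in time $n^{O(t)}$. Bresler, Gamarnik and Shah (2014) proved an $n^{\Omega(k)}$ statistical query lower bound using parities, which are neither attractive nor repulsive. Gaitonde et al. (2024) avoid this barrier by observing Glauber dynamics instead of independent samples. Total positivity is known to imply faithfulness (Fallat et al., 2017) and to help in learning Gaussian models (Kelner et al., 2020).

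The closest algorithms concern ferromagnetic Ising models with hidden variables, whose observed marginals are attractive. Bresler, Koehler and Moitra (2019) greedily pin variables to 1, and our first stage follows that idea. Their analysis uses submodularity of the conditional mean, which requires external fields of one sign. It also needs a lower bound $\gamma$ on all edge strengths and gives a sample bound of the form $\gamma^{-O(k)}\log n$. On their subclass, that bound is better than ours for strong edges and worse for sufficiently weak ones.

Goel (2019) allows arbitrary fields in restricted Boltzmann machines and selects variables by conditional covariance, as we do. She bounds the number of selections by an entropy argument, which leads to a sample size doubly exponential in the total weight at a node. Applied to general attractive fields, an argument of that kind is doubly exponential in $k$, since relevant covariances can be exponentially small. We know of no earlier $n^{\Omega(k)}$ lower bound for repulsive fields.

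## 3 Algorithm

`PinRelease` learns one neighborhood at a time. It takes a degree bound $k\ge1$, a bias bound $\delta\in(0,1/2]$ and a resolution $\gamma\in(0,1)$, and sets
$$\kappa=\delta^{-4k},\qquad \tau=\tfrac12\gamma\kappa^{-(k+1)},\qquad s=\lfloor5k^2\log_2(1/\delta)\rfloor .$$
For a set $B$ of variables fixed by $E$, the pinning $E^B$ is obtained by reversing their values.

**Algorithm 1** `PinRelease`$(u)$

```
 1  A ← ∅
 2  for each a ∈ {0,1}^A do
 3      E ← {X_A = a};  S ← ∅
 4      while some j ∉ A ∪ S ∪ {u} has |Ĉ(j|E)| > 3τ do
 5          choose such a j maximizing |Ĉ(j|E)| and add it to S
 6          E ← E ∩ {X_j = 1} if Ĉ(j|E) > 0, otherwise E ∩ {X_j = 0}
 7      for t = 1, ..., k do
 8          if some B ⊆ S with |B| = t has m̂(E) − m̂(E^B) > 2τκ^t then
 9              A ← A ∪ B for one such B;  restart from line 2
10  return A and the table a ↦ m̂({X_A = a}), clipped to [δ, 1−δ]
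```

The algorithm aborts if $|S|>s$, if $|A|>k$, or if it conditions on an event containing no sample.

Lines 4–6 are the *pinning stage*. They fix variables so as to raise the mean of $X_u$, until no remaining variable has noticeable covariance with it. The set $S$ may contain non-neighbors.

Lines 7–9 are the *release stage*. They look for a smallest set of pins whose reversal lowers the mean. The thresholds grow with $|B|$ quickly enough that the first accepted set contains only neighbors.

The outer loop is needed because an edge can be switched off by its context. For example, $\mu(x)\propto\exp(x_u(x_1\vee x_2)+x_1x_2)$ is log-supermodular, yet $X_2$ has no effect on $X_u$ once $X_1=1$. The algorithm therefore repeats both stages for every assignment to the neighbors found so far.

## 4 Analysis

We use three assumptions.

**Assumption 1. Bounded degree.** $|N(u)|\le k$ for every $u$.

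**Assumption 2. Bounded bias.** $\delta\le f_u(x)\le1-\delta$ for every $u$ and $x$.

Assumption 2 is the usual bound on the total interaction at a node. It allows long-range correlations and slow mixing.

**Assumption 3. Attraction.** $\mu$ is attractive. The relabeling in Definition 2 need not be known.

A noisy parity on three or more variables satisfies the first two assumptions and violates the third. All its pairwise covariances are zero, so the pinning stage would never start.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\rho\in(0,1/2]$. There is a sample size*
$$M=\delta^{-O(k^2)}\,\gamma^{-2}\log(n/\rho)$$
*for which the following holds with probability at least $1-\rho$. For every $u$, `PinRelease` returns a set $A_u$ satisfying (1) and a table $\widehat f_u$ satisfying*
$$\max_x|\widehat f_u(x_{A_u})-f_u(x)|\le\gamma .$$
*The total running time is $\delta^{-O(k^2)}n^2M$. All implied constants are absolute.*

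**Corollary 1.** *Under the same assumptions, let $\epsilon\in(0,1)$. From $\delta^{-O(k^2)}n^2\epsilon^{-2}\log(n/\rho)$ samples, in time $\delta^{-O(k^2)}n^4\epsilon^{-2}\log(n/\rho)$, one can compute $n$ factors, each on at most $k+1$ variables, with the following property. With probability at least $1-\rho$, their normalized product $\widehat\mu$ satisfies $e^{-\epsilon}\le\widehat\mu(x)/\mu(x)\le e^{\epsilon}$ for all $x$. In particular, $d_{\rm TV}(\widehat\mu,\mu)\le\epsilon$.*

The proof, in Appendix B, has three parts. The first bounds the cost of pinning. Its potential is the log-odds that the unpinned neighbors are all 1 rather than all 0. A non-neighbor that wins the covariance comparison must raise this potential by $\Omega(1/k)$, however small the covariances are. Assumption 2 confines the potential to an interval of length $O(k\log(1/\delta))$. The second part shows that the release stage either certifies new neighbors or proves that $f_u$ is almost constant in the current context. The third controls sampling error.

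The number of pins is independent of $\gamma$. This is why the exponent of $\gamma$ in Theorem 1 does not grow with $k$. It also gives Corollary 1, which needs $\gamma$ of order $\epsilon/n$. At that resolution, a bound of the form $\gamma^{-O(k)}$ would be no better than exhaustive search.

## 5 Lower Bounds

A *statistical query* algorithm accesses $\mu$ by submitting functions $q:\{0,1\}^n\to[-1,1]$. It receives their means up to an adversarial error called the tolerance (Feldman et al., 2017). `PinRelease` is such an algorithm, with tolerance $\delta^{O(k^2)}\gamma$.

### 5.1 Repulsive Fields

**Theorem 2.** *There are absolute constants $\delta_0,c_0,k_0>0$ such that the following holds for $k_0\le k\le n^{1/3}$. Consider a randomized algorithm making at most $n^{c_0k}$ statistical queries of tolerance $n^{-c_0k}$, for either of these tasks:*

*(a) finding sets that satisfy (1) with $\gamma=1/(2k)$;*

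*(b) finding a distribution within total variation distance $1/4$ of $\mu$.*

*There is a repulsive $\mu$ satisfying Assumptions 1 and 2 with $\delta=\delta_0$, and a valid oracle for it, on which the algorithm fails with probability at least $1/2$.*

Together, the theorems separate the two signs unconditionally within the statistical query model. At $\delta=\delta_0$ and $k=\Theta(\sqrt{\log n})$, attractive fields are learnable in polynomial time, while repulsive fields have complexity $n^{\Omega(\sqrt{\log n})}$.

The proof, in Appendix C, constructs a repulsive distribution on $k$ bits that is far from uniform, although every marginal on a small constant fraction of the bits is exactly uniform. Its mass lies in exponentially many separated wells. Each well is a product distribution, and the repulsive interactions act in the low-probability region between wells. Planting many wells in a submodular function is in the spirit of Balcan and Harvey (2011). Restoring submodularity by adding a quadratic appears in Vondrák (2013). Our construction must also keep the bias bounded and match moments exactly.

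### 5.2 Attractive Fields

**Proposition 1.** *Let $\delta\le1/4$, $\gamma\le1/6$ and $k<n$. Any method that achieves (1) with probability at least $1/2$ under Assumptions 1–3 needs at least*
$$\frac{\frac12\ln\binom{n-1}{k}-\ln2}{18\,\gamma^2\delta^k}$$
*samples.*

Thus the factor $\gamma^{-2}\log n$ in Theorem 1 is optimal, and exponential dependence on $k\log(1/\delta)$ is necessary.

## 6 Discussion

Attractive and repulsive fields both have monotone conditionals, but only attraction removes the degree from the exponent of $n$. The proofs locate the difference in marginalization. Attraction survives when variables are summed out, so every edge remains visible in a pairwise marginal. Repulsion does not survive, and all low-order marginals can be uninformative.

The results have three limitations. First, the exponent of $1/\delta$ is $O(k^2)$ in Theorem 1 and $k$ in Proposition 1. We do not know whether attractive fields of degree $\Theta(\log n)$ are learnable in polynomial time. Second, Corollary 1 returns an unnormalized model and does not provide a sampler. Third, Theorem 2 applies to statistical query algorithms, and we have made no attempt to optimize its constants.

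## A List of Notations

| Notation | Meaning |
|---|---|
| $n,\ k$ | Number of variables and degree bound |
| $\delta,\ \gamma$ | Bias bound and resolution |
| $f_u,\ N(u)$ | Conditional probability and neighbors of $u$ |
| $A,\ S$ | Certified neighbors and greedily pinned variables |
| $R$ | Neighbors of $u$ outside $A\cup S$ |
| $m(E),\ C(j\mid E)$ | Mean of $X_u$, and its covariance with $X_j$, given $E$ |
| $E^B$ | The pinning $E$ with the values on $B$ reversed |
| $\kappa,\ \tau,\ s$ | Threshold ratio, estimation accuracy and pin budget |

## B Proof of Theorem 1 & Supporting Lemmas

We use two published facts about a strictly positive log-supermodular distribution.

- **(F1)** Its marginals, and its conditionals given a pinning, are log-supermodular (Karlin & Rinott, 1980).
- **(F2)** Any two nondecreasing functions have nonnegative covariance (Fortuin et al., 1971).

Applying (F1) to the marginal on $T\cup\{j\}$, for $j\notin T$, gives a third.

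- **(F3)** $\mu(X_j=1\mid X_T=x_T)$ is nondecreasing in $x_T$.

By averaging, Assumption 2 implies that an unpinned variable takes each value with probability at least $\delta$ under any pinning. Hence an assignment to $t$ unpinned variables has conditional probability at least $\delta^t$. It also follows that $\mu(E^B)\ge\delta^{|B|}\mu(E)$.

Fix $u$. Relabeling all variables at once preserves log-supermodularity, so the relabeling in Assumption 3 can be chosen to leave $u$ unchanged. Relabeling $j\ne u$ reverses both the sign of $\widehat C(j\mid E)$ and the name of the pinned value, so line 6 produces the same event. The order of assignments in line 2 plays no role below. We may therefore assume that $\mu$ is log-supermodular. In particular, all $C(j\mid E)$ are nonnegative.

### B.1 Bounding the Cost of Pinning

**Lemma 1.** *Let $A\subseteq N(u)$ and $E_0=\{X_A=a\}$. Let $j_1,\dots,j_T$ be distinct variables outside $A\cup\{u\}$, and set $E_t=E_{t-1}\cap\{X_{j_t}=1\}$. Suppose that for every $t$,*
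$$C(j_t\mid E_{t-1})>0\quad\text{and}\quad C(v\mid E_{t-1})\le2\,C(j_t\mid E_{t-1})\ \text{ for all }v\in N(u).$$
*Then $T\le s$ and $\mu(E_T)\ge\delta^{5k^2}$.*

*Proof.* Let $L=\ln(1/\delta)$, $p_t=\mu(E_t\mid E_{t-1})$ and $R_t=N(u)\setminus(A\cup\{j_1,\dots,j_t\})$. Define
$$\Phi_t=\ln\frac{\mu(X_{R_t}=\mathbf 1\mid E_t)}{\mu(X_{R_t}=\mathbf 0\mid E_t)},$$
with $\Phi_t=0$ if $R_t$ is empty. Then $|\Phi_t|\le|R_t|L$. Consider step $t$, and write $E=E_{t-1}$, $R=R_{t-1}$ and $j=j_t$.

**Case 1 ($j$ is not a neighbor).** On $E$, the function $f_u$ is a nondecreasing function $f$ of $X_R$ alone. Put
$$g(y)=\mu(X_j=1\mid E,X_R=y),\qquad \omega=g(\mathbf 1)-g(\mathbf 0).$$
By (F3), $g$ is nondecreasing, so each of its one-coordinate increments is at most $\omega$. Therefore $y\mapsto\omega\sum_{v\in R}y_v-g(y)$ is nondecreasing. This comparison with a linear function is a device of Newman (1980). The tower property, (F1) and (F2) give
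$$C(j\mid E)=\operatorname{Cov}\big(f(X_R),g(X_R)\mid E\big)\le\omega\sum_{v\in R}C(v\mid E)\le2k\omega\,C(j\mid E).$$
Since $C(j\mid E)>0$, we get $\omega\ge1/(2k)$. Also $g(\mathbf 0)\le p_t$, because $p_t$ is an average of $g$. By Bayes' rule and concavity of the logarithm,
$$\Phi_t-\Phi_{t-1}=\ln\frac{g(\mathbf 1)}{g(\mathbf 0)}\ge\ln\Big(1+\frac1{2kp_t}\Big)\ge\frac1{2k}\ln\Big(1+\frac1{p_t}\Big).$$

**Case 2 ($j$ is a neighbor).** Here
$$\Phi_t-\Phi_{t-1}=\ln\frac{\mu(X_j=0\mid E,X_{R\setminus\{j\}}=\mathbf 0)}{\mu(X_j=1\mid E,X_{R\setminus\{j\}}=\mathbf 0)}\ge-L .$$

**Combining the cases.** Suppose Case 2 occurs $h$ times. Then $\Phi_T\le(k-h)L$ and $\Phi_0\ge-kL$. Summing the increments gives
$$\sum_{t\text{ in Case 1}}\ln(1+1/p_t)\le2k(\Phi_T-\Phi_0+hL)\le4k^2L .$$
Each term is at least $\ln2$, so $T\le4k^2\log_2(1/\delta)+k\le5k^2\log_2(1/\delta)$. Each term is also at least $\ln(1/p_t)$, so the product of the $p_t$ in Case 1 is at least $\delta^{4k^2}$. The event $E_0$ and the steps in Case 2 fix at most $k$ variables in total, and contribute a factor of at least $\delta^k$. ∎

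### B.2 Certifying Neighbors

In this subsection, $A\subseteq N(u)$, the set $S$ is disjoint from $A\cup\{u\}$, and
$$E=\{X_A=a,\ X_S=\mathbf 1\},\qquad R=N(u)\setminus(A\cup S).$$
Let $f^*$ be the value of $f_u$ when $x_A=a$ and all other neighbors are 1. For $B\subseteq S$, let $f^*-w(B)$ be its value when $x_A=a$, the neighbors in $S\setminus B$ are 1, and all remaining neighbors are 0. Note that $w(B)$ depends only on $B\cap N(u)$.

**Lemma 2.** *If $C(v\mid E)\le4\tau$ for every $v\in R$, then $w(\emptyset)\le\tau\kappa$.*

*Proof.* Let $f$ be the restriction of $f_u$ to $E$, so that $w(\emptyset)=f(\mathbf 1)-f(\mathbf 0)$. Fix $v\in R$ and put $Y=X_{R\setminus\{v\}}$. Working conditionally on $E$,
$$C(v\mid E)=\mathbb E\operatorname{Cov}(X_u,X_v\mid Y)+\operatorname{Cov}\big(\mathbb E[X_u\mid Y],\mathbb E[X_v\mid Y]\big).$$
The last term is nonnegative by (F1)–(F3). For each $y$,
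$$\operatorname{Cov}(X_u,X_v\mid Y=y)=\operatorname{Var}(X_v\mid Y=y)\,\partial_vf(y)\ge\delta^2\,\partial_vf(y)\ge0,$$
and $y$ has probability at least $\delta^{k-1}$. Thus $\partial_vf(y)\le4\tau\delta^{-k-1}$. Summing along a path from $\mathbf 0$ to $\mathbf 1$ and using $4k\le2^{k+1}\le\delta^{-k-1}$, we obtain $w(\emptyset)\le\tau\delta^{-2k-2}\le\tau\kappa$. ∎

**Lemma 3.** *Suppose $w(\emptyset)\le\tau\kappa$, and $|\widehat m(E^B)-m(E^B)|\le\tau$ for all $B\subseteq S$ with $|B|\le k$. If the release stage accepts $B$, then $B\subseteq N(u)$. If it accepts no set, then $f_u$ varies by at most $\gamma/2$ on $\{x:x_A=a\}$.*

*Proof.* On $E^B$, the quantity $f^*-f_u(X)$ lies in $[0,w(B)]$. It equals $w(B)$ when $X_R=\mathbf 0$, which has conditional probability at least $\delta^k$. Hence $\delta^kw(B)\le f^*-m(E^B)\le w(B)$. Applying this to both $B$ and $\emptyset$ gives
$$\delta^kw(B)-\tau\kappa-2\tau\ \le\ \widehat m(E)-\widehat m(E^B)\ \le\ w(B)+2\tau. \tag{2}$$

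We claim that if levels $1,\dots,t$ accept nothing, then $w(B)\le\tau\kappa^{t+1}$ whenever $|B|\le t$. For $t=0$ this is the hypothesis. For $t\ge1$, sets of size less than $t$ are covered by induction. A rejected set of size $t$ satisfies, by (2),
$$w(B)\le\delta^{-k}(2\tau\kappa^t+\tau\kappa+2\tau)\le4\delta^{-k}\tau\kappa^t\le\tau\kappa^{t+1}.$$
This proves the claim.

Suppose level $t$ is reached and a set $B$ of size $t$ contains a non-neighbor $j$. Then $w(B)=w(B\setminus\{j\})\le\tau\kappa^t$. By (2), its empirical drop is at most $2\tau\kappa^t$, so it is rejected.

If no set is accepted, the claim gives $w(S\cap N(u))\le\tau\kappa^{k+1}=\gamma/2$. By monotonicity, $w(S\cap N(u))$ is the maximum minus the minimum of $f_u$ on $\{x:x_A=a\}$. ∎

### B.3 Bounding the Sampling Error

Call a pinning *heavy* if it fixes at most $s+k$ variables and has probability at least $\delta^{6k^2}$. Let $\xi=\tau\delta^{6k^2}/6$.

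**Lemma 4.** *Suppose*
$$M\ge\xi^{-2}\big((s+k+2)\ln(2n+1)+\ln(2/\rho)\big).$$
*With probability at least $1-\rho$, the estimates $\widehat m(E)$ and $\widehat C(j\mid E)$ have error at most $\tau$, simultaneously for all $u$, $j$ and heavy $E$.*

*Proof.* At most $(2n+1)^{s+k+2}$ pinnings fix $s+k+2$ or fewer variables. By Hoeffding's inequality and a union bound, all their empirical probabilities have error at most $\xi$, with probability at least $1-\rho$.

For a heavy $E$, the conditional means of $X_u$, $X_j$ and $X_uX_j$ are ratios $p'/p$ of such probabilities, with $p=\mu(E)>\xi$. Since $\widehat p'\le\widehat p$,
$$\Big|\frac{\widehat p'}{\widehat p}-\frac{p'}p\Big|\le\frac{|\widehat p'-p'|+|\widehat p-p|}{p}\le\frac{\tau}{3}.$$
The covariance error is at most the sum of three such errors. ∎

### B.4 Proof of Theorem 1

Since $\tau\ge\gamma\delta^{8k^2}/2$, the sample size in Lemma 4 has the stated order. Assume the conclusion of that lemma. We show by induction that $A\subseteq N(u)$ throughout the run.

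1. The initial event $\{X_A=a\}$ is heavy. Suppose line 5 selects $j$ at a heavy event $E$. Since $C(j\mid E)\ge0$ and $|\widehat C(j\mid E)|>3\tau$, the estimate is positive and $C(j\mid E)>2\tau$. So $j$ is pinned to 1. Every neighbor $v$ satisfies $C(v\mid E)\le C(j\mid E)+2\tau\le2C(j\mid E)$.

2. Lemma 1 therefore applies to the pins made so far, including $j$. There are at most $s$ of them, and the new event has probability at least $\delta^{5k^2}$. It is heavy, so step 1 applies again.

3. When pinning stops, every remaining covariance is at most $4\tau$. Each $E^B$ with $|B|\le k$ has probability at least $\delta^{5k^2+k}$ and is heavy. Lemmas 2 and 3 apply, so line 9 adds only neighbors. In particular, the algorithm never aborts.

4. Each restart enlarges $A$, so there are at most $k$ restarts. In the last pass, no set is accepted for any $a$. By Lemma 3, $f_u$ varies by at most $\gamma/2$ once $x_A$ is fixed. Thus $I(u,v)<\gamma$ for $v\notin A$, which proves (1).

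5. The mean $m(\{X_A=a\})$ is an average of $f_u$ over $\{x:x_A=a\}$. The returned table therefore has error at most $\gamma/2+\tau\le\gamma$. Clipping cannot increase this error.

For each $u$, the two stages run at most $2^{k+1}$ times. Each run takes $O((s+k+1)(n+2^s)M)$ operations, and $2^s\le\delta^{-5k^2}$. This gives the time bound. ∎

### B.5 Proof of Corollary 1

Turning on the coordinates of $x$ one at a time gives the identity of Brook (1964):
$$\ln\frac{\mu(x)}{\mu(\mathbf 0)}=\sum_{u=1}^n x_u\operatorname{logit}f_u(x_1,\dots,x_{u-1},0,\dots,0).$$
Apply Theorem 1 with $\gamma=\epsilon\delta/(4n)$, and let $\widehat\psi$ be the right side with $\widehat f_u$ in place of $f_u$. Each summand involves at most $k+1$ variables. The logit is $(2/\delta)$-Lipschitz on $[\delta,1-\delta]$, so $\widehat\psi$ has uniform error at most $\epsilon/2$. The logarithm of its normalizing constant then has error at most $\epsilon/2$ as well. Take $\widehat\mu\propto e^{\widehat\psi}$. ∎

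## C Proofs of the Lower Bounds

Symbols introduced in this appendix are local to it.

### C.1 The Shape of One Well

For a $C^2$ function $F(a,b)$ on $[0,\infty)^2$, define its pointwise *slack* by
$$\operatorname{sl}(F)=\min\{F_{aa},\,F_{bb},\,-F_{ab}\}.$$
Slack is superadditive. Write $d=a+b$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

**Lemma 5.** *There are constants $D\ge8$ and $\lambda,\sigma>0$, and $C^2$ functions $F_y$ for $y\in[-1,1]$, such that:*

1. *$F_y=d$ for $d\le1/2$, and $F_y\ge1/2$ for $d\ge1/2$;*
2. *$F_y=D+\lambda(y+a-b)^2$ for $d\ge2D$;*
3. *$\operatorname{sl}(F_y)\ge0$ everywhere, and $\operatorname{sl}(F_y)\ge\sigma$ for $4\le d\le8$;*
4. *$\nabla F_y$ is bounded on $\{d\le3D\}$, uniformly in $y$.*

*Proof.* Let $\eta$ be the $C^2$ function that vanishes for $t\le3/2$ and has $\eta''(t)=(t-3/2)e^{-(t-3/2)}$ for $t>3/2$. Then $0\le\eta'\le1$. Set
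$$Q(a,b)=a+b+\eta(a+e^{-b})+\eta(b+e^{-a}).$$
Both first derivatives of $Q$ lie in $[0,2]$. Also $d\le Q\le2d$, and $Q=d$ for $d\le1/2$.

For the term $\eta(a+e^{-b})$, the three quantities defining the slack are
$$\eta'',\qquad e^{-b}\eta'+e^{-2b}\eta'',\qquad e^{-b}\eta''.$$
They are nonnegative, and positive when $a\ge2$. The other term is symmetric. Thus $\operatorname{sl}(Q)\ge0$ everywhere. By compactness, $\operatorname{sl}(Q)\ge2\sigma$ on $\{4\le d\le8\}$ for some $\sigma>0$.

Define
$$F_y=\chi(d/D)\,Q+\big(1-\chi(d/D)\big)D+\lambda\big(1-\chi(d/4)\big)(y+a-b)^2 .$$
Properties 1, 2 and 4 hold for any $D\ge8$ and $\lambda>0$. We check Property 3 in three regions.

- For $d\le4$, we have $F_y=Q$.
- For $4\le d\le8$, the second derivatives of $F_y-Q$ are $O(\lambda)$, uniformly in $y$ and $D$. Fix $\lambda$ small enough that they are at most $\sigma$ in absolute value.
- For $d\ge8$, the last term has slack $2\lambda$. The Hessian of the first two terms is $\chi(d/D)\nabla^2Q$ plus an error supported on $D\le d\le2D$. There $|Q-D|\le3D$ and $\nabla Q$ is bounded, so the entries of the error are $O(1/D)$. Fix $D$ large enough that they are at most $\lambda$ in absolute value. ∎

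### C.2 A Repulsive Field with Uniform Marginals

**Lemma 6.** *There are absolute constants $\delta_0,c_1>0$ such that, for all sufficiently large $k$, some repulsive distribution $\nu$ on $\{0,1\}^k$ has the following properties:*

1. *it satisfies Assumption 2 with $\delta=\delta_0$;*
2. *every marginal on at most $c_1k$ coordinates is uniform;*
3. *its total variation distance from the uniform distribution exceeds $1/2$;*
4. *$I(u,v)\ge1/(2k)$ for some $u,v$.*

*Proof.* Identify points of the cube with subsets of $[k]$. Let $\varphi_S(x)=(-1)^{|S\cap x|}$, and set
$$\ell=\frac{k}{20D},\qquad K=\big\lceil e^{k/(20D)^2}\big\rceil,\qquad \beta=120D .$$

**Choosing the centers.** For large $k$, there is a set $\mathcal C$ of $K$ points with pairwise Hamming distances at least $k/3$ such that
$$\big||c|-k/2\big|\le\ell\quad(c\in\mathcal C),\qquad \Big|\frac1K\sum_{c\in\mathcal C}\varphi_S(c)\Big|\le K^{-1/3}\quad(S\ne\emptyset). \tag{3}$$
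Indeed, draw the points independently and uniformly. By Hoeffding's inequality, the three requirements fail with probabilities at most $K^2e^{-k/18}$, $2Ke^{-2k/(20D)^2}$ and $2^{k+1}e^{-K^{1/3}/2}$. Each tends to zero.

**Defining the energy.** For $c\in\mathcal C$, put
$$a_c(x)=\frac{|x\setminus c|}\ell,\qquad b_c(x)=\frac{|c\setminus x|}\ell,\qquad y_c=\frac{|c|-k/2}\ell .$$
Define
$$\Psi(x)=\begin{cases}\ell\,F_{y_c}(a_c(x),b_c(x))&\text{if }\operatorname{dist}(x,c)\le k/10\text{ for some }c\in\mathcal C,\\[2pt] \ell D+\lambda(|x|-k/2)^2/\ell&\text{otherwise.}\end{cases}$$
We have $y_c+a_c-b_c=(|x|-k/2)/\ell$ and $2D\ell=k/10$. By Lemma 5(2) and the separation of the centers, the first formula remains valid up to distance $k/10+2$ from $c$. Hence on each edge and each two-dimensional face of the cube, a single formula gives $\Psi$.

Let $\pi_c$ be the law of $c$ after flipping each bit independently with probability $1/(1+e^\beta)$. Define
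$$W(x)=\frac{e^{-\beta\Psi(x)}}{K(1+e^{-\beta})^k},\qquad h_c(x)=\chi\Big(\frac{\operatorname{dist}(x,c)}{4\ell}\Big).$$
The function $h_c$ vanishes beyond distance $8\ell\le k/20$, so these functions have disjoint supports.

Call the ball of radius $\ell/2$ around $c$ its *core*. On that core, $\Psi(x)=\operatorname{dist}(x,c)$, so $KW=\pi_c$ and $h_c=1$. Outside all cores, $\Psi\ge\ell/2$, so $KW\le e^{-\beta\ell/2}\le8^{-k}$. Likewise, $\pi_c\le8^{-k}$ outside the core of $c$. Summing over the cube gives
$$\Big\|W-\frac1K\sum_c\pi_c\Big\|_1\le4^{-k},\qquad \|KWh_c-\pi_c\|_1\le4^{-k}. \tag{4}$$

**Matching moments exactly.** Nearly uniform marginals can be corrected to exactly uniform ones (Alon et al., 2003). Our correction must also preserve repulsion, so we make it by rescaling whole wells.

Choose $c_1\in(0,1/2)$ small enough that $\mathcal S=\{S:|S|\le c_1k\}$ has at most $K^{1/4}$ members. For coefficients $(\alpha_T)_{T\in\mathcal S}$, set
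$$z_c=\sum_{T\in\mathcal S}\alpha_T\varphi_T(c),\qquad \nu(x)=W(x)\Big(1+\sum_cz_ch_c(x)\Big).$$
Let $\theta=\tanh(\beta/2)\ge1/2$. We impose the linear equations
$$\theta^{-|S|}\sum_x\nu(x)\varphi_S(x)=\mathbf 1\{S=\emptyset\}\qquad(S\in\mathcal S). \tag{5}$$

The mean of $\varphi_S$ under $\pi_c$ is $\theta^{|S|}\varphi_S(c)$. By (4), the constant term on the left of (5) is within $2^{-k}$ of $K^{-1}\sum_c\varphi_S(c)$. Similarly, the coefficient of $\alpha_T$ is within $2^{-k}$ of $K^{-1}\sum_c\varphi_{S\triangle T}(c)$. By (3), the system therefore has the form $(\mathrm{Id}+H)\alpha=e$, where every entry of $H$ and $e$ has absolute value at most $2K^{-1/3}$.

The absolute row sums of $H$ are at most $2K^{-1/12}\le1/2$ for large $k$. So a solution exists with $\|\alpha\|_\infty\le4K^{-1/3}$, and
$$\max_c|z_c|\le4K^{-1/12}\longrightarrow0 .$$
Thus $\nu$ is positive. Equation (5) says that it sums to one and has Property 2.

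**Checking repulsion.** Within distance $k/10+2$ of $c$, the function $-\ln\nu$ equals a constant plus $G(a_c,b_c)$, where
$$G=\beta\ell F_{y_c}-\ln\big(1+z_c\chi(d/4)\big).$$
The second derivatives of the logarithm vanish outside $4\le d\le8$ and are $O(|z_c|)$ inside. In that region, $\beta\ell F_{y_c}$ has slack at least $\beta\ell\sigma$. Hence $\operatorname{sl}(G)\ge0$ for large $k$.

Turning on a coordinate outside $c$ raises $a_c$ by $1/\ell$. Turning on one inside $c$ lowers $b_c$ by $1/\ell$. Each mixed difference of $-\ln\nu$ near $c$ is therefore a double integral of $G_{aa}$, $G_{bb}$ or $-G_{ab}$, and is nonnegative. On all remaining faces, $-\ln\nu$ is a convex quadratic in $|x|$, which also has nonnegative mixed differences. So $\nu$ is repulsive.

**Checking the other properties.** First differences of $\Psi$ are bounded by an absolute constant. Near a center this follows from Lemma 5(4), and elsewhere they are at most $\lambda k/\ell=20\lambda D$. Since $\beta$ is constant and $|z_c|\le1/2$, first differences of $\ln\nu$ are bounded as well. This is Property 1.

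The union of the cores has $\nu$-probability at least $1-2\cdot4^{-k}$. By Hoeffding's inequality, its uniform probability is at most $Ke^{-k/4}$, which tends to zero. This is Property 3.

Finally, fix $u$. By (3), there are centers $c,c'$ with $c_u=1$ and $c'_u=0$. On each core, $\nu$ is proportional to the corresponding product law, so $f_u(c)-f_u(c')=\theta\ge1/2$. Some step of a shortest path between these centers changes $f_u$ by at least $1/(2k)$. This is Property 4. ∎

### C.3 Proof of Theorem 2

For an injection $\iota:[k]\to[n]$, let $\mu_\iota$ place $\nu$ on the image of $\iota$ and independent uniform bits elsewhere. This distribution is repulsive and satisfies Assumptions 1 and 2 with $\delta=\delta_0$. Draw $\iota$ uniformly, and let $c_0=c_1/8$.

1. Fix a query $q=\sum_T\widehat q(T)\varphi_T$. Let $\Delta_\iota$ be its mean under $\mu_\iota$ minus its uniform mean. By Lemma 6(2) and Cauchy–Schwarz,
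$$\Delta_\iota^2\le2^k\sum_{T\subseteq\iota([k]),\ |T|>c_1k}\widehat q(T)^2 .$$
A fixed $T$ lies in the image with probability at most $(k/n)^{|T|}$. Parseval's identity and $k\le n^{1/3}$ give
$$\mathbb E\,\Delta_\iota^2\le2^kn^{-2c_1k/3}\le n^{-4c_0k},$$
provided $k_0$, and hence $n$, is large enough. By Markov's inequality, $|\Delta_\iota|>n^{-c_0k}$ with probability at most $n^{-2c_0k}$.

2. Let the oracle return the uniform mean whenever that answer is valid, and the exact mean otherwise. Fix the algorithm's random bits and consider its run when all answers are uniform means. The queries and output of this run do not depend on $\iota$. By step 1 and a union bound, the actual run coincides with it except with probability $n^{-c_0k}$.

3. For task (a), Lemma 6(4) forces a correct output to name an edge, and every true edge lies in the image of $\iota$. A fixed output is therefore correct with probability at most $(k/n)^2$.

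4. For task (b), Lemma 6(3) shows that models with disjoint images are at distance more than $1/2$. If a fixed output is correct for some $\iota_0$, it can be correct for $\iota$ only when the two images meet. This has probability at most $k^2/n$.

In either case, the success probability is at most $n^{-c_0k}+k^2/n<1/2$. Averaging over the random bits gives an $\iota$ on which the algorithm fails with probability at least $1/2$. ∎

### C.4 Proof of Proposition 1

Let $\mu_0$ be the product distribution in which $X_1$ has mean $1/2$ and every other variable has mean $\delta$. For each $k$-element set $T\subseteq\{2,\dots,n\}$, define
$$\mu_T(x)\propto\mu_0(x)\Big(1+6\gamma\,x_1\prod_{v\in T}x_v\Big).$$
Its logarithm is an affine function plus a positive multiple of a monomial, so $\mu_T$ is log-supermodular and has degree $k$. Its conditional odds are between one and two times those of $\mu_0$, so Assumption 2 holds when $\delta\le1/4$.

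We have $N(1)=T$, and for $v\in T$,
$$I(1,v)=\frac{6\gamma}{2(2+6\gamma)}\ge\gamma .$$
Thus (1) requires $A_1=T$. Moreover,
$$\operatorname{KL}(\mu_T\|\mu_0)\le\chi^2(\mu_T\|\mu_0)\le(6\gamma)^2\delta^k/2=18\gamma^2\delta^k .$$
For uniformly random $T$, Fano's inequality bounds the success probability with $M$ samples by
$$\frac{18M\gamma^2\delta^k+\ln2}{\ln\binom{n-1}{k}}.$$
Requiring this to be at least $1/2$ proves the claim. ∎
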